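# A Lyapunov Inequality Characterizes the Limit Nash Equilibrium Costs of Dynamic Gaussian Signaling Games with Observed Actions

Claude

*Autonomous unpublished manuscript*

*Abstract*— We study the Nash equilibria of a dynamic signaling game with quadratic costs, in which a sender observes a stationary Gauss–Markov state and bias with nondegenerate driving noise and sends costless signals to a receiver. The dimension is arbitrary, and all measurable, possibly mixed, policies are allowed. We first show that, for every horizon and discount factor, the best linear approximation of the equilibrium actions satisfies a Lyapunov matrix inequality. Our main result is a converse for the game in which the sender observes past actions. As the discount factor tends to one, the set of equilibrium cost pairs converges to the convex set defined by this inequality and by the receiver's option to ignore all signals. Pure policies suffice. Equilibria that approach an efficient point have actions that approach a noiseless finite-dimensional linear filter, computable by semidefinite programming. For an independent scalar state and bias, we give the receiver's least limit cost explicitly. For the same scalar model with unobserved actions, we show that approximate equilibria of long games can improve on the Kalman filter based on the sender's ideal actions if, and only if, the two autoregressive coefficients differ.

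## I. INTRODUCTION

In a signaling game, an informed *sender* communicates with a *receiver* whose actions affect both agents. The outcome depends strongly on commitment. A sender who can commit to a policy faces a Stackelberg problem, known as Bayesian persuasion [1]. For Gaussian sources and quadratic costs, this problem is solved by linear policies [2], [3]. Without commitment, the relevant concept is the Nash equilibrium, and already the simplest static game calls for quantizers [4].

Sayin, Akyol and Başar [5] introduced the dynamic game in which both the state and the sender's bias are privately observed Gauss–Markov processes. Working with linear policies, they asked whether the sender needs to add noise, and they singled out the case in which the two processes have the same dynamics. They found no informative linear Nash equilibrium, and left Nash equilibria in mixed or nonlinear policies unexamined. The Stackelberg problem was later settled in [6]: pure linear policies are optimal among all measurable ones, and they are computed by a semidefinite program. To our knowledge, nothing comparable has been available for Nash equilibria. With a constant, commonly known bias and a scalar source, the last stage is quantized, and under further conditions so is every stage [7]. On the other hand, a state that never changes can sometimes be fully revealed [8].

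The closest results concern finitely many states and actions. Renault, Solan and Vieille [9] characterized the limit equilibrium payoffs of patient players when the sender observes the actions. They assume that the probability of moving to a new state depends only on the destination, and the limit set then depends only on the invariant distribution. For the same class of chains and unobserved actions, Jain [10] identified a subset of the uniform equilibrium payoffs, which is the whole set for independent states. The processes of [5] lie outside this class, and their dynamics turn out to matter.

In this paper, we give a Nash counterpart of the solution in [6], for stationary Gauss–Markov processes with nondegenerate driving noise. We associate a matrix $H$ with every linear filter of the driving noise, and we consider the condition

$$H=H',\qquad H\succeq A'HA,$$

where $A$ is the joint transition matrix of the state and the bias. The linear part of every Nash equilibrium satisfies this condition, however nonlinear or random the policies are (Theorem 1). Conversely, let the sender observe past actions, as in [9], and let the discount factor tend to one. Then the costs of every filter that satisfies the condition, and that the receiver prefers to having no information, are approached by exact pure Nash equilibria. This determines the entire limit set of equilibrium costs (Theorem 2). Its efficient points are generated by finite-dimensional filters, and near them the nonlinear and random parts of the equilibrium actions must vanish (Theorem 3).

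For an independent scalar state and bias, the case singled out in [5] marks a sharp boundary. If the autoregressive coefficients agree, no equilibrium serves the receiver better than observing the sender's ideal action. If they differ, the receiver can separate state from bias through the way in which a signal affects later actions. We compute the resulting gain for observed actions (Theorem 4). We also show that a strict gain survives, in approximate equilibrium, in the finite horizon game of [5], where actions are not observed (Theorem 5).

Several ideas come from earlier work. Deviations that simulate the law of the source, and block policies supported by the threat of silence, are used in [9]. Quotas on reports are due to [11], see also [12], and communication with burned money is studied in [13]. Linear attacks that preserve the law of an innovation sequence appear in [14]. When $A=0$, our condition is the linear case of cyclical monotonicity [15], [16]. Our contributions are the reduction of all of the sender's dynamic incentive constraints to one matrix inequality, and a matching construction of exact equilibria for unbounded states.

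Section II sets up the game. Section III derives the necessary condition. Section IV contains the main result and its consequences, Section V treats unobserved actions, and Section VI concludes.

## II. PRELIMINARIES

Let $\{z_k\}$ be the stationary process in $\mathbb R^d$ defined by

$$z_k=Az_{k-1}+w_k,\qquad k\in\mathbb Z,\tag{1}$$

where $A$ has spectral radius less than one and the $w_k\sim\mathbb N(0,W)$ are independent, with $W\succ0$. We write $\Sigma$ for the covariance of $z_k$. The state, the bias and the sender's ideal action are the $\mathbb R^p$-valued processes

$$x_k=C_xz_k,\qquad \theta_k=C_\theta z_k,\qquad s_k=x_k+\theta_k=C_sz_k .$$

In [5], $z_k=(x_k,\theta_k)$ and $A,W$ are block diagonal. By the *scalar model* we mean that case with $p=1$, $A=\mathrm{diag}(a_x,a_\theta)$, $W=\mathrm{diag}(W_x,W_\theta)$, and stationary variances $\sigma_x^2,\sigma_\theta^2$.

At stage $k=1,2,\dots$, the sender sends a signal $y_k\in\mathbb R^r$, where $r\ge1$, and the receiver then takes an action $u_k\in\mathbb R^p$. Each agent has a private uniform random variable, independent of everything else. The receiver's policy $\gamma_k$ is any Borel function of $y_1,\dots,y_k$ and of the receiver's private variable. The sender's policy $\eta_k$ is any Borel function of $z_1,\dots,z_k$ and of the sender's private variable. With *observed actions*, $\eta_k$ may also depend on $u_1,\dots,u_{k-1}$. With *unobserved actions*, it may not. A policy is *pure* if it does not use the private variable.

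Given weights $\lambda_k\ge0$ that sum to one, the costs are

$$J_S=\sum_k\lambda_k\,\mathbb E|s_k-u_k|^2,\qquad J_R=\sum_k\lambda_k\,\mathbb E|x_k-u_k|^2,\tag{2}$$

where $|\cdot|$ is the Euclidean norm. The *$n$-stage game* has $\lambda_k=1/n$ for $k\le n$. The *discounted game* has $\lambda_k=(1-\delta)\delta^{k-1}$. A policy pair is an *$\epsilon$-equilibrium* if no unilateral change of policy lowers the deviator's cost by more than $\epsilon$. It is a *Nash equilibrium* if this holds with $\epsilon=0$.

A *filter* is a square-summable sequence $K=(K_i)_{i\ge0}$ of $p\times d$ matrices. We put

$$(K*w)_k=\sum_{i\ge0}K_iw_{k-i},\qquad \langle K,Y\rangle=\sum_{i\ge0}\mathrm{tr}(K_iWY_i'),$$

so that $\|K\|^2=\mathbb E|(K*w)_k|^2$. Then $x=X*w$ and $s=S*w$, where $X_i=C_xA^i$ and $S_i=C_sA^i$. Define the $d\times d$ matrices

$$H(K)=\sum_{i\ge0}S_i'K_i,\qquad N(K)=H(K)-A'H(K)A,\tag{3}$$

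the closed convex cone

$$\mathcal K=\{K:\ H(K)=H(K)',\ N(K)\succeq0\},\tag{4}$$

and the set of cost pairs $(J_S,J_R)$

$$\mathcal E=\Big\{\big(\|K-S\|^2+b,\ \|K-X\|^2+b\big):\ K\in\mathcal K,\ b\ge0,\ \|K-X\|^2+b\le\|X\|^2\Big\}.\tag{5}$$

The point $(\|S\|^2,\|X\|^2)$ of $\mathcal E$ comes from the *babbling* equilibrium, in which the signal is constant and $u_k=0$.

The change of variable $z\mapsto W^{-1/2}z$ replaces $H$ and $N$ by $W^{1/2}HW^{1/2}$ and $W^{1/2}NW^{1/2}$, and leaves $\mathcal E$ unchanged. We therefore take $W=I$ in the proofs of Theorems 1 and 2 and in the construction between them.

The following lemma attaches a filter to an arbitrary policy pair.

**Lemma 1.** *Suppose that $\sum_k\lambda_k\mathbb E|u_k|^2<\infty$. There are a unique filter $K$, called the linear part of $u$, and a unique $b\ge0$ such that, for every filter $Y$,*

$$\sum_k\lambda_k\mathbb E\{u_k'(Y*w)_k\}=\langle K,Y\rangle,\qquad \sum_k\lambda_k\mathbb E|u_k-(Y*w)_k|^2=\|K-Y\|^2+b.\tag{6}$$

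*Proof.* The map $Y\mapsto Y*w$ is a linear isometry into the Hilbert space of processes with squared norm $\sum_k\lambda_k\mathbb E|u_k|^2$. Let $K*w$ be the orthogonal projection of $u$ onto its range, and let $b$ be the squared norm of the residual. $\square$

In particular, $J_S=\|K-S\|^2+b$ and $J_R=\|K-X\|^2+b$. Nonlinearity, time variation and randomization add the same amount $b$ to both costs.

## III. A NECESSARY CONDITION FOR NASH EQUILIBRIUM

We begin with a restriction that requires neither patience nor observed actions.

**Theorem 1.** *For any weights, and with observed or unobserved actions, the following hold.*

*(i) The linear part of every Nash equilibrium lies in $\mathcal K$, and its cost pair lies in $\mathcal E$.*

*(ii) Every limit of cost pairs of $\epsilon_j$-equilibria with $\epsilon_j\to0$ lies in $\mathcal E$. The weights may depend on $j$.*

*Moreover, $\mathcal E$ is compact and convex.*

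*Proof.* Let $(\eta,\gamma)$ be an $\epsilon$-equilibrium. The receiver can always play zero, so $J_R\le\|X\|^2+\epsilon$ and Lemma 1 applies. Let $K$ be the linear part and $H=H(K)$.

Take a summable sequence of $d\times d$ matrices $\Phi_j$ such that $\hat w_k=\sum_{j\ge0}\Phi_jw_{k-j}$ is again white with covariance $I$. Put $\hat z_k=\sum_{i\ge0}A^i\hat w_{k-i}$. The sender can generate $\hat z_k$ at stage $k$. Indeed, $w_2,\dots,w_k$ are known to the sender, and $(w_j)_{j\le1}$ can be replaced by a private draw from its conditional law given $z_1$. This replacement preserves the joint law of $w$ and $(z_k)_{k\ge1}$.

Let the sender deviate by applying $\eta$ to $\hat z$ in place of $z$, and denote the resulting actions by $\hat u_k$. Then $\hat u_k$ is the same function of $\hat z_1,\dots,\hat z_k$ and the private variables as $u_k$ is of $z_1,\dots,z_k$ and the private variables. Hence $(\hat w,\hat u)$ has the law of $(w,u)$, and

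$$\mathbb E\{s_k'\hat u_k\}=\mathbb E\big\{\mathbb E\{s_k|\hat w\}'\hat u_k\big\},\qquad \mathbb E\{s_k|\hat w\}=\sum_{i\in\mathbb Z}\mathbb E\{s_k\hat w_{k-i}'\}\,\hat w_{k-i}.$$

The terms with $i<0$ are centered and independent of $\hat u_k$. For $i\ge0$, we have $\mathbb E\{s_k\hat w_{k-i}'\}=S_i\Gamma$, where

$$\Gamma=\mathbb E\{z_0\hat w_0'\}=\sum_{j\ge0}A^j\Phi_j'.$$

By (6), $\sum_k\lambda_k\mathbb E\{s_k'\hat u_k\}=\langle K,S\Gamma\rangle=\mathrm{tr}(H'\Gamma)$. Without the deviation, this sum equals $\mathrm{tr}\,H$. The second moments of the actions are unchanged, so the equilibrium condition gives

$$\mathrm{tr}\big(H'(I-\Gamma)\big)\ge-\epsilon/2.\tag{7}$$

Let $\epsilon=0$. We use two families of deviations. First, let $\hat w_k=O'w_k$ with $O$ orthogonal, so that $\Gamma=O$. By (7), $\mathrm{tr}(H'O)$ is maximal at $O=I$. Differentiating there shows that $H$ is orthogonal to every skew-symmetric matrix. Thus $H=H'$.

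Second, fix a unit vector $\xi$ and $t\in(0,1)$. Pass the component of $w$ along $\xi$ through the all-pass filter $(t-\mathsf L)/(1-t\mathsf L)$, where $\mathsf L$ is the lag operator. This keeps the noise white, and corresponds to

$$\Phi_0=I-(1-t)\xi\xi',\qquad \Phi_j=-(1-t^2)t^{j-1}\xi\xi',\quad j\ge1 .$$

Summing the series yields

$$I-\Gamma=(1-t)(I+A)(I-tA)^{-1}\xi\xi'.$$

Divide (7) by $1-t$ and let $t\to1$. We obtain $\xi'H(I+A)(I-A)^{-1}\xi\ge0$, which extends to all $\xi$ by homogeneity. With $\xi=(I-A)v$ and $H$ symmetric, this reads

$$0\le v'(I-A)'H(I+A)v=v'(H-A'HA)v .$$

Hence $K\in\mathcal K$, and (i) follows from (6).

For (ii), let $(K^j,b_j)$ be given by Lemma 1, and put $e_j=\|K^j\|^2+b_j$. The cost pair is

$$\big(\|S\|^2-2\langle K^j,S\rangle+e_j,\ \ \|X\|^2-2\langle K^j,X\rangle+e_j\big).\tag{8}$$

The $e_j$ are bounded. Along a subsequence, $K^j$ converges weakly to some $K$, and $e_j\to e\ge\|K\|^2$. Since $H(K^j)\to H(K)$, the limit satisfies (7) with $\epsilon=0$ for every deviation above, so $K\in\mathcal K$. The limit cost pair is generated in (5) by $K$ and $b=e-\|K\|^2$.

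The same argument shows that the bounded set $\mathcal E$ is closed. It is convex because (8) is affine in $(K,e)$, and the constraints $K\in\mathcal K$ and $\|K\|^2\le e\le2\langle K,X\rangle$ are convex. $\square$

## IV. NASH EQUILIBRIUM WITH OBSERVED ACTIONS

We now show that no other restriction remains when actions are observed and the agents are patient. We first reduce the problem to convenient filters. We then construct a block policy for the receiver, analyze the sender's best response, and bound the receiver's beliefs uniformly over histories.

Let $\mathcal O$ be the span of the columns of all the $S_i'$, and let $\Pi$ be the orthogonal projection onto $\mathcal O$. Since $A'\mathcal O\subset\mathcal O$, we have $\Pi A=\Pi A\Pi$. The columns of $H(K)$ lie in $\mathcal O$. For $K\in\mathcal K$, symmetry therefore gives $H(K)=\Pi H(K)\Pi$ and $N(K)=\Pi N(K)\Pi$.

**Lemma 2.** *Every point of $\mathcal E$ other than the babbling point is a limit of points generated by pairs $(K,b)$ such that $K\in\mathcal K$ has finitely many nonzero terms, $b\ge0$, and*

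$$N(K)\succeq c_0\Pi\ \text{ for some }c_0>0,\qquad \|K\|^2+b<2\langle K,X\rangle.\tag{9}$$

*Proof.* The point is generated by a pair with $K\ne0$ and $\|K\|^2+b\le2\langle K,X\rangle$. Replacing the pair by $(tK,t^2b)$, with $t<1$ close to one, makes this inequality strict. It stays strict under small perturbations.

By the Cayley–Hamilton theorem, $H(\cdot)$ maps the filters supported on $\{0,\dots,d-1\}$ onto the matrices with columns in $\mathcal O$. We can thus truncate $K$ far out and restore the value of $H(K)$ by a small change of the first $d$ terms. For the same reason, there is a finitely supported $K^\circ$ with $H(K^\circ)=\sum_{j\ge0}A'^j\Pi A^j$, and hence $N(K^\circ)=\Pi$. Adding a small positive multiple of $K^\circ$ completes the proof. $\square$

Fix such a pair, with $K_i=0$ for $i\ge L$. Write $N=N(K)$, $e=\|K\|^2+b$ and $q=\mathbb E\{z_k'Nz_k\}$. With $K_{-1}=0$, define

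$$F_i=K_i\Pi-K_{i-1}\Pi A,\qquad G_i=K_i(I-\Pi).$$

Then $F_i=F_i\Pi$, $\ (K\Pi*w)_k=\sum_iF_iz_{k-i}$, and $\|K\|^2=\|K\Pi\|^2+\|G\|^2$. Since $S_i'=A'S_{i-1}'$, we also have

$$\sum_iS_i'F_i=N,\qquad \sum_iS_i'G_i=0.\tag{10}$$

The largest canonical correlation between $z_k$ and $z_{k+j}$ is the spectral norm $\rho_j$ of $\Sigma^{-1/2}A^j\Sigma^{1/2}$, which decays geometrically. Fix $T_0\ge L+d+1$ with $\rho_{T_0+1}\le1/5$.

Play is divided into blocks of $T=\nu+T_0$ stages, where $\nu$ is large. We describe one block and number its stages $1,\dots,T$. Let $\mathcal M$ be a finite $(1/\nu)$-net of the ball of radius $\nu^{1/4}$ in $\mathbb R^d$, with $0\in\mathcal M$. Let $Q$ be a Borel nearest-point map onto $\mathcal M$. Then $|Q(v)|\le2|v|$, and $Q(v)\to v$ as $\nu\to\infty$.

At each stage $k\le\nu$, the signal encodes a message $(m_k,\ell_k)\in\mathcal M^2$. A signal outside the code is read as $(0,0)$. Later signals in the block are ignored, and we set $m_k=\ell_k=0$ for $k\notin\{1,\dots,\nu\}$. The receiver computes

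$$f_k=\sum_iF_im_{k-i},\qquad \tilde g_k=\sum_iG_i\ell_{k-i}.$$

Let $\tau$ be the first $k\le\nu$ at which

$$\sum_{j\le k}\big(|f_j+\tilde g_j|^2-|f_j|^2\big)>\nu\|G\|^2,\tag{11}$$

and let $\tau=\nu$ if there is none. Put

$$g_k=\sum_iG_i\ell_{k-i}\mathbf 1\{k-i\le\tau\},\qquad v_k=f_k+g_k,\qquad k=1,\dots,\nu+L.$$

These quantities depend only on the messages received up to stage $k$. We have $g_k=\tilde g_k$ for $k\le\tau$ and $g_k=0$ for $k>\tau+L$, and each $|v_k|^2$ is $O(\sqrt\nu)$. Hence there is a constant $c_1$, independent of $\nu$, such that every message sequence satisfies

$$1+\sum_k|v_k|^2\le\sum_k|f_k|^2+\nu\|G\|^2+c_1\sqrt\nu.\tag{12}$$

Define the *budget*

$$B(m)=\max\Big\{\sum_k|f_k|^2+\nu\|G\|^2+c_1\sqrt\nu,\ \ \nu(e-q)+\sum_km_k'Nm_k\Big\}.\tag{13}$$

It does not depend on $\ell$.

Let $\chi_0,\dots,\chi_d$ be the coefficients of the characteristic polynomial of $A$, so that $\sum_j\chi_jA^j=0$. Let $\bar u\in\mathbb R^p$ be a unit vector. The receiver's actions in the block are

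$$u_k=\begin{cases}\delta^{1-k}v_k,&k\le\nu+L,\\ \delta^{1-k}\omega\chi_j\bar u,&k=\nu+L+1+j,\ \ 0\le j\le d,\\ 0,&\text{otherwise,}\end{cases}\tag{14}$$

where $\omega\ge0$ is the function of the messages for which

$$\sum_{k\le T}\delta^{k-1}|u_k|^2=B(m).\tag{15}$$

There are finitely many message sequences. By (12), $\omega$ therefore exists for all $\delta\le1$ close enough to one, and for fixed $\nu$ the actions are bounded uniformly in such $\delta$.

Under any sender policy, the messages up to stage $j$ are independent of the noise after stage $j$. Conditioning on the past at stage $\nu$ and using $\sum_j\chi_jA^j=0$, we see that the second line of (14) contributes nothing to $\sum_k\delta^{k-1}\mathbb E\{z_ku_k'\}$. These actions only burn a prescribed amount for both agents. Conditioning on the past at the time of each message and using (10), we get

$$\sum_k\delta^{k-1}\mathbb E\{s_k'u_k\}=\sum_k\mathbb E\{s_k'v_k\}=\sum_{k\le\nu}\mathbb E\{z_k'Nm_k\}.$$

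Up to a constant, the sender's discounted cost in the block is thus

$$\Psi=\mathbb E\Big\{B(m)-2\sum_{k\le\nu}z_k'Nm_k\Big\},\tag{16}$$

which involves neither $\delta$ nor $\ell$.

Minimizing (16) is a finite horizon Markov decision problem with finitely many actions. Backward induction gives a pure Borel rule $m_k=m_k(m_1,\dots,m_{k-1},z_k)$ that is optimal among all history-dependent mixed policies. We complete it by $\ell_1=0$, by $\ell_k=Q(z_k-Az_{k-1})$ for $2\le k\le\nu$, and by a constant signal after stage $\nu$. We call the result the sender's *block policy*. It is an exact best response to (14), it does not depend on $\delta$, and it uses only $z_1,\dots,z_\nu$.

The following lemma shows that this best response nearly reproduces the target filter.

**Lemma 3.** *Under the block policy, as $\nu\to\infty$,*

$$\sum_{k\le\nu+L}\mathbb E|v_k-(K*w)_k|^2=o(\nu),\qquad \mathbb EB(m)=\nu e+o(\nu).\tag{17}$$

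*Proof.* Let $U=B(m)-\nu(e-q)-\sum_km_k'Nm_k$, which is nonnegative by (13). Completing the square in (16) gives

$$\Psi=\nu(e-2q)+\mathbb EU+\sum_{k\le\nu}\mathbb E\{(z_k-m_k)'N(z_k-m_k)\}.\tag{18}$$

Consider any sender policies for which

$$\sum_{k\le\nu}\mathbb E|\Pi(z_k-m_k)|^2=o(\nu).\tag{19}$$

Since $F$ is finitely supported and $F_i=F_i\Pi$, they satisfy $\sum_{k\le\nu+L}\mathbb E|f_k-(K\Pi*w)_k|^2=o(\nu)$. The ergodic theorem and the Cauchy–Schwarz inequality then give

$$\frac1\nu\sum_k|f_k|^2\to\|K\Pi\|^2,\qquad \frac1\nu\sum_km_k'Nm_k\to q\qquad\text{in }L^1.\tag{20}$$

The rule $m_k=Q(z_k)$ satisfies (19). For this rule, (20) and $\|K\Pi\|^2+\|G\|^2\le e$ imply $\mathbb EU=o(\nu)$, so $\Psi=\nu(e-2q)+o(\nu)$. The block policy does at least as well. Under it, both nonnegative terms in (18) are therefore $o(\nu)$. By (9) it satisfies (19), and hence (20). This proves the second claim in (17), and shows that $f$ approximates $K\Pi*w$.

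Next, $\sum_{k\le\nu+L}\mathbb E|\tilde g_k-(G*w)_k|^2=o(\nu)$, because $\ell_k=Q(w_k)$ for $2\le k\le\nu$. It remains to compare $g$ with $\tilde g$, and we may assume $G\ne0$. The left side of (11) differs from

$$\sum_{j\le k}\big(|(K*w)_j|^2-|(K\Pi*w)_j|^2\big)$$

by an amount whose maximum over $k\le\nu$ has expectation $o(\nu)$. By the ergodic theorem, the displayed sum is almost surely $k\|G\|^2+o(\nu)$, uniformly in $k\le\nu$. Hence $\tau/\nu\to1$ in probability. For constants $C,C'$, we conclude that

$$\sum_k\mathbb E|g_k-\tilde g_k|^2\le C\sum_{k\le\nu}\mathbb E\{|w_k|^2\mathbf 1\{k>\tau\}\}\le C'\sqrt{\nu\,\mathbb E\{\nu-\tau\}}=o(\nu).\qquad\square$$

The actions (14) are not conditional means, so the receiver has to be induced to take them. The state is unbounded, and a long sequence of unlikely messages could in principle make a deviation arbitrarily attractive. To exclude this, we use three classical inequalities.

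Let $Z,\tilde Z$ be jointly Gaussian vectors whose canonical correlations are at most $\rho<1$. Let $\varphi$ be a function of $Z$ and $\psi$ a function of $\tilde Z$, and write $\|\varphi\|_t=(\mathbb E|\varphi|^t)^{1/t}$. Then

$$|\mathrm{Cov}(\varphi,\psi)|\le\rho\|\varphi\|_2\|\psi\|_2,\tag{21}$$

$$\|\mathbb E\{\varphi|\tilde Z\}\|_2\le\|\varphi\|_{1+\rho^2},\tag{22}$$

$$\mathbb E\{\varphi\psi\}\ge\|\varphi\|_{1-\rho}\|\psi\|_{1-\rho}\quad\text{if }\varphi,\psi\ge0.\tag{23}$$

These are Gebelein's inequality [17], Nelson's hypercontractive inequality [18], and Borell's reverse inequality [19].

Let the sender use the block policy in every block, and let $Z_j$ collect the values of $z$ in the first $\nu$ stages of block $j$.

**Lemma 4.** *For fixed $\nu$, there is $M<\infty$ with the following property. For every $j$, and every message history $h$ of positive probability that ends in block $j$, the conditional law of $Z_j$ given $h$ has a density $\varphi$ with respect to its unconditional law, and $\|\varphi\|_2\le M$.*

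*Proof.* The part of $h$ in block $j$ is an event $\{Z_j\in\mathcal A\}$, where $\mathcal A$ belongs to a finite family that does not depend on $j$. Let $\pi>0$ be the least nonzero probability of these events. We prove by induction that $M=\pi^{-5}$ works. For $j=1$, we have $\|\varphi\|_2\le\pi^{-1/2}$.

For $j>1$, let $\varphi^-$ be the density of $Z_{j-1}$ given the messages of the first $j-1$ blocks. By the Markov property,

$$\varphi(Z_j)=\frac{\mathbf 1_{\mathcal A}(Z_j)\,\mathbb E\{\varphi^-(Z_{j-1})|Z_j\}}{\mathbb E\{\varphi^-(Z_{j-1})\mathbf 1_{\mathcal A}(Z_j)\}},$$

and the canonical correlations of $Z_{j-1}$ and $Z_j$ are at most $\rho_{T_0+1}\le1/5$. Since $\|\varphi^-\|_1=1$, Hölder's inequality gives

$$\|\varphi^-\|_{26/25}\le\|\varphi^-\|_2^{1/13},\qquad 1\le\|\varphi^-\|_{4/5}^{2/3}\,\|\varphi^-\|_2^{1/3}.$$

By (22), the numerator has $L^2$ norm at most $M^{1/13}$. By (23), the denominator is at least $M^{-1/2}\pi^{5/4}$. Thus $\|\varphi\|_2\le\pi^{-5/4}M^{15/26}\le\pi^{-5/4}M^{3/4}=M$. $\square$

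We can now prove the main result.

**Theorem 2.** *Suppose that actions are observed. For every point of $\mathcal E$ and every $\epsilon>0$, there is $\delta_0<1$ such that, for all $\delta\in(\delta_0,1)$, the discounted game has a pure Nash equilibrium whose cost pair is within $\epsilon$ of that point. Consequently, the set of all Nash equilibrium cost pairs converges to $\mathcal E$ in the Hausdorff distance as $\delta\to1$.*

*In the $n$-stage game, the same approximation is achieved for all large $n$ by pure $(C/n)$-equilibria, where $C$ does not depend on $n$.*

*Proof.* The babbling point is attained exactly. By Lemma 2, it suffices to treat a pair $(K,b)$ as fixed above.

The receiver plays (14) in every block. The sender uses the block policy as long as all past actions agree with (14), and otherwise sends a constant signal forever. The process $z$ is exogenous, and the actions in a block depend only on the messages in that block. The sender's policy minimizes (16) in every block, so it is a best response.

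Put $\Delta=2\sum_k\mathbb E\{x_k'v_k\}-\mathbb EB(m)$, which does not depend on $\delta$. By (15) and stationarity,

$$J_R=\|X\|^2-\frac{\Delta}{1+\delta+\dots+\delta^{T-1}}.$$

Lemma 3 gives $\Delta=\nu(2\langle K,X\rangle-e)+o(\nu)$. Letting first $\delta\to1$ and then $\nu\to\infty$, we obtain $J_R\to\|K-X\|^2+b$. In the same way, $J_S\to\|K-S\|^2+b$. Fix $\nu$ large enough for the required accuracy and for $\Delta>0$, which is possible by (9).

It remains to verify that the receiver is best responding. Below, $C$ denotes constants that are independent of $\delta$ and of the history. Let $h$ be a message history of positive probability at a stage $t$ in block $j$.

Given $Z_j$, the later values of $z$ are independent of $h$. Hence $\mathbb E\{\psi|h\}=\mathbb E\{\varphi(Z_j)\psi\}$ for every square-integrable function $\psi$ of the values of $z$ from the start of block $j$ onward. By Lemma 4, the conditional cost of the rest of block $j$ is at most $C$. If $\psi$ depends only on values at least $i$ stages after the last component of $Z_j$, then (21) gives

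$$|\mathbb E\{\psi|h\}-\mathbb E\psi|\le M\rho_i\|\psi\|_2.\tag{24}$$

Apply (24) to the receiver's cost in each later block. These costs are bounded in $L^2$, and $\sum_i\rho_i<\infty$. So the conditional cost of following (14) from stage $t$ on, discounted to stage $t$ and without the factor $1-\delta$, is at most

$$\frac{\|X\|^2}{1-\delta}-\frac{\delta^T\Delta}{1-\delta^T}+C.\tag{25}$$

A receiver who first deviates at $h$ gets no further information. Applying (24) to $|x_k|^2$ and to the components of $x_k$, we see that the corresponding cost is at least

$$\sum_{k\ge t}\delta^{k-t}\,\mathrm{tr}\,\mathrm{Cov}(x_k|h)\ge\frac{\|X\|^2}{1-\delta}-C.\tag{26}$$

For $\delta$ close to one, (26) exceeds (25) at all histories simultaneously. Given any other receiver policy, condition on the receiver's private variable and sum over the histories at which the first deviation occurs. This shows that the policy does not lower $J_R$. The pair is therefore a Nash equilibrium. Hausdorff convergence follows from Theorem 1 and the compactness of $\mathcal E$.

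In the $n$-stage game, take $\delta=1$, play $\lfloor n/T\rfloor$ blocks, and babble in the remaining stages. The sender still best responds. The bounds (25) and (26) become $(n-t+1)\|X\|^2+C$ and $(n-t+1)\|X\|^2-C$, so the receiver can gain at most $2C/n$. $\square$

**Remark 1.** *The threat used above is credible: a constant signal, together with the receiver's best estimate from the earlier messages, is an equilibrium of the continuation game. Also, the proof that $K\in\mathcal K$ in Theorem 1 uses only the sender's optimality and the finiteness of the costs. A receiver who could commit to a policy, against a best responding sender, would therefore still pay at least $\min_{K\in\mathcal K}\|K-X\|^2$. By Theorem 2, such commitment has no value in the limit when actions are observed.*

The following theorem addresses the role of nonlinearity and noise in efficient equilibria. Let $V=\sum_iS_i'S_i$ and $Y^\alpha=(1-\alpha)X+\alpha S$.

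**Theorem 3.** *Every Pareto optimal point $(J_S^*,J_R^*)$ of $\mathcal E$ is the cost pair of a process*

$$u_k^*=x_k+\alpha\theta_k+C_s\zeta_k,\qquad \zeta_k=A\zeta_{k-1}+\Lambda w_k,\tag{27}$$

*where $\zeta$ is stationary, $\alpha\in[0,1]$, and $\Lambda\in\mathbb R^{d\times d}$ solves the convex program*

$$\min_\Lambda\ \mathrm{tr}(V\Lambda W\Lambda')\quad\text{subject to}\quad H=H(Y^\alpha)+V\Lambda,\quad H=H',\quad H\succeq A'HA.\tag{28}$$

*Moreover, every Nash equilibrium, for any weights and with observed or unobserved actions, satisfies*

$$\sum_k\lambda_k\mathbb E|u_k-u_k^*|^2\le\alpha(J_S-J_S^*)+(1-\alpha)(J_R-J_R^*).\tag{29}$$

*Proof.* Drop the last constraint in (5). The resulting set is convex, and the given point is still Pareto optimal in it, since any dominating point satisfies the dropped constraint. For some $\alpha\in[0,1]$, the point therefore minimizes

$$\alpha J_S+(1-\alpha)J_R=\|K-Y^\alpha\|^2+b+\alpha(1-\alpha)\|S-X\|^2$$

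over $K\in\mathcal K$ and $b\ge0$. The unique minimizer has $b=0$ and $K=K^*$, the projection of $Y^\alpha$ onto $\mathcal K$.

The cone $\mathcal K$ is invariant under adding elements of the kernel of $H(\cdot)$, so $K^*-Y^\alpha$ is orthogonal to that kernel. Since $\langle K,S\Lambda\rangle=\mathrm{tr}(H(K)W\Lambda')$, the orthogonal complement of the kernel consists of the filters $S\Lambda$. This gives (27) and (28).

Finally, the linear part $K$ of a Nash equilibrium lies in $\mathcal K$. Hence $\|K-Y^\alpha\|^2\ge\|K^*-Y^\alpha\|^2+\|K-K^*\|^2$. The right side of (29) is thus at least $\|K-K^*\|^2+b$, which equals the left side by (6). $\square$

**Remark 2.** *The whole set $\mathcal E$ has a finite-dimensional description. Projecting $K$ onto the filters $tX+S\Lambda$, with $t\in\mathbb R$ and $\Lambda\in\mathbb R^{d\times d}$, preserves $H(K)$, $\langle K,X\rangle$ and $\langle K,S\rangle$, and the decrease in $\|K\|^2$ can be added to $b$. It thus suffices to use these filters in (5).*

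For the scalar model, the dynamics enter the receiver's least cost through the single number

$$\mu=\frac{(1-a_x^2)(1-a_\theta^2)}{(1-a_xa_\theta)^2}=1-\Big(\frac{a_x-a_\theta}{1-a_xa_\theta}\Big)^2\in(0,1].\tag{30}$$

**Theorem 4.** *In the scalar model, let $\underline J$ be the least value of $J_R$ on $\mathcal E$. If $a_x=a_\theta$ or $\sigma_x^2\le\mu\sigma_\theta^2$, then*

$$\underline J=\mu\,\frac{\sigma_x^2\sigma_\theta^2}{\sigma_x^2+\sigma_\theta^2}.\tag{31}$$

*Otherwise,*

$$\underline J=\frac{\sigma_x^2D}{\sigma_x^2+D},\qquad D=\min_{\kappa\in\mathbb R}\Big\{\sigma_\theta^2\kappa^4+\frac{\mu}{1-\mu}(1-\kappa)^2(\sigma_x^2+\sigma_\theta^2\kappa^2)\Big\}.\tag{32}$$

*Proof.* We minimize $\|K-X\|^2$ over $\mathcal K$. Write $(a_1,a_2)=(a_x,a_\theta)$. Then $V_{ij}=1/(1-a_ia_j)$ is the Gram matrix of the two sequences $(a_i^l)_{l\ge0}$. The entry $H_{ij}=V_{ij}N_{ij}$ is the inner product of $(a_i^l)_{l\ge0}$ with the $j$th component of $K$.

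If $a_x=a_\theta$, symmetry forces all entries of $N$ to equal some $t$. The least value of $\|K-X\|^2$ is then $\sigma_x^2(1-t)^2+\sigma_\theta^2t^2$. It is minimized at $t=\varrho:=\sigma_x^2/(\sigma_x^2+\sigma_\theta^2)>0$, which gives (31).

Let $a_x\ne a_\theta$. The least squared norm of a sequence whose inner products with the two geometric sequences form the vector $v$ is $v'V^{-1}v$. We apply this to both components of $K-X$, using $W_xV_{11}=\sigma_x^2$, $W_\theta V_{22}=\sigma_\theta^2$ and $V_{12}^2=\mu V_{11}V_{22}$. For a given symmetric $N$, the least cost is

$$\sigma_x^2(1-N_{11})^2+\sigma_\theta^2N_{22}^2+\frac{\mu}{1-\mu}\Big[\sigma_x^2(N_{11}-N_{12})^2+\sigma_\theta^2(N_{22}-N_{12})^2\Big].\tag{33}$$

The unconstrained minimizer of this strictly convex function is $N_{11}=1-\mu+\mu\varrho$, $N_{12}=\varrho$, $N_{22}=\mu\varrho$, and the minimum is (31). The determinant of this matrix is $\varrho(1-\mu)(\mu-(1+\mu)\varrho)$. It is therefore positive semidefinite exactly when $\sigma_x^2\le\mu\sigma_\theta^2$.

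In the remaining case, the constrained minimizer is singular. If $N_{11}=0$, then (33) is at least $\sigma_x^2$. Otherwise $N=t(1,\kappa)'(1,\kappa)$ with $t>0$. Then (33) is $\sigma_x^2(1-t)^2$ plus $t^2$ times the expression in braces in (32). Minimizing over $t$ and $\kappa$ gives (32), which is less than $\sigma_x^2$. $\square$

**Remark 3.** *By (31), and by taking $\kappa=0$ in (32), we always have $\underline J\le\mu\sigma_x^2$, however large the bias is. In contrast, the error of the Kalman filter that observes the ideal actions $s_k$ tends to $\sigma_x^2$ as $\sigma_\theta\to\infty$.*

## V. APPROXIMATE EQUILIBRIUM WITH UNOBSERVED ACTIONS

We return to the information structure of [5], in which the sender cannot react to the receiver. We consider the scalar model and the $n$-stage game. For $\kappa>0$, let

$$P(\kappa)=\mathbb E\big(x_k-\mathbb E\{x_k\,|\,x_j+\kappa\theta_j,\ j\le k\}\big)^2$$

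be the steady-state Kalman filtering error. The sender's cost depends on $z$ only through $s=x+\theta$, so $P(1)$ is a natural benchmark. The following theorem determines when it can be beaten.

**Theorem 5.** *Consider the scalar model with unobserved actions.*

*(i) If $a_x=a_\theta$, then $\liminf_nJ_R\ge P(1)$ along every sequence of $\epsilon_n$-equilibria of the $n$-stage games with $\epsilon_n\to0$.*

*(ii) If $a_x\ne a_\theta$, there is $\kappa\in(\mu,1)$ such that the memoryless linear policy $y_k=x_k+\kappa\theta_k$ is part of a pure $O(n^{-1/2})$-equilibrium of the $n$-stage game, and $J_R\to P(\kappa)<P(1)$.*

*Proof.* If $a_x=a_\theta$, the process $x-\varrho s$ is independent of the process $s$. Hence $P(1)$ equals (31) with $\mu=1$, and (i) follows from Theorems 1 and 4.

For (ii), write $a=a_x$ and $c=a_\theta$, and use only one coordinate of the signal. For $\kappa>0$, let $y^*=x+\kappa\theta$ and let $\iota$ be its innovation process. Then

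$$(1-a\mathsf L)(1-c\mathsf L)y^*=(1-c\mathsf L)w^x+\kappa(1-a\mathsf L)w^\theta=(1-\beta\mathsf L)\iota,$$

where $w=(w^x,w^\theta)$ and $\beta\in(-1,1)$ solves

$$\frac{\beta}{1+\beta^2}=\frac{cW_x+\kappa^2aW_\theta}{(1+c^2)W_x+\kappa^2(1+a^2)W_\theta}.$$

Thus $\beta$ is continuous in $\kappa$ and lies strictly between $a$ and $c$. We have $\mathbb E\{x_k\iota_{k-i}\}=a^i\,\mathbb E\{x_0\iota_0\}$ for $i\ge0$, and $\mathbb E\{x_0\iota_0\}=W_x(1-ac)/(1-a\beta)>0$. The steady-state estimate of $x$ is therefore $u^*=\Omega(\mathsf L)y^*$, where

$$\Omega(t)=\sum_{i\ge0}\Omega_it^i=\Omega_0\,\frac{1-ct}{1-\beta t},\qquad \Omega_0>0 .$$

We choose $\kappa$ so that

$$\kappa=\frac{\Omega(c)}{\Omega(a)}=\frac{(1-c^2)(1-a\beta)}{(1-ac)(1-c\beta)},\tag{34}$$

which is the symmetry condition in (4) for this filter. The right side of (34) is strictly monotone in $\beta$. It equals $1$ at $\beta=c$ and $\mu$ at $\beta=a$, so it lies in $(\mu,1)$ for every $\kappa>0$. The intermediate value theorem gives a solution $\kappa\in(\mu,1)$.

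Given the signals, define $v_k=\sum_{j=1}^{\min(k,n-1)}\Omega_{k-j}y_j$ for all $k\ge1$. Let $\bar q=\Omega(a)\mathbb E(y_k^*)^2-\mathbb E(u_k^*)^2$. The receiver plays $u_k=v_k$ for $k<n$ and $u_n=\sqrt{2R}$, where

$$R=\sum_{k\ge n}v_k^2+\Big(\sum_{k<n}\big(\Omega(a)y_k^2-v_k^2-\bar q\big)\Big)_+ .$$

Consider any sender policy of finite cost. Then $v_1,\dots,v_{n-1}$ are square integrable, and so are $y_1,\dots,y_{n-1}$, because $\Omega_0\neq0$. Conditioning on the past at the time of each signal and using (34), we get

$$\sum_{k\ge1}\mathbb E\{s_kv_k\}=\sum_{j<n}\mathbb E\{y_j(\Omega(a)x_j+\Omega(c)\theta_j)\}=\Omega(a)\sum_{j<n}\mathbb E\{y_jy_j^*\}.\tag{35}$$

For $k\ge n$, we may replace $s_k$ in (35) by $\mathbb E\{s_k|z_{n-1}\}$, whose variance decays geometrically in $k-n$. Hence $2\sum_{k\ge n}\mathbb E\{s_kv_k\}\ge-C-\sum_{k\ge n}\mathbb Ev_k^2$. Also $(s_n-u_n)^2\ge R-s_n^2$. Combining these bounds with (35), we obtain

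$$\begin{aligned}nJ_S&\ge\sum_{k<n}\Big(\mathbb Es_k^2+\Omega(a)\,\mathbb E\{y_k^2-2y_ky_k^*\}-\bar q\Big)-C'\\&\ge(n-1)\,\mathbb E(s_1-u_1^*)^2-C',\end{aligned}\tag{36}$$

where $C'$ depends neither on $n$ nor on the policy. The last step uses $\Omega(a)>0$ and $\mathbb E\{s_1u_1^*\}=\Omega(a)\mathbb E(y_1^*)^2$.

Now let $y=y^*$. For $k<n$, the $L^2$ norm of $v_k-u_k^*$ decays geometrically in $k$, and $\sum_{k\ge n}\mathbb Ev_k^2=O(1)$. The variables $\Omega(a)(y_k^*)^2-(u_k^*)^2-\bar q$ are centered and have geometrically decaying covariances. Hence $\mathbb ER=O(\sqrt n)$, and

$$J_S=\mathbb E(s_1-u_1^*)^2+O(n^{-1/2}),\qquad J_R=P(\kappa)+O(n^{-1/2}).$$

By (36), the sender can gain at most $O(n^{-1/2})$. The same holds for the receiver, since no policy costs less than $P(\kappa)$ against $y^*$.

Finally, let $\Omega^1\neq0$ be the steady-state filter for $\kappa=1$. Applying it to $x+\kappa\theta$ gives

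$$P(\kappa)\le\mathbb E\big(x_k-\Omega^1(\mathsf L)x_k\big)^2+\kappa^2\,\mathbb E\big(\Omega^1(\mathsf L)\theta_k\big)^2<P(1).\qquad\square$$

## VI. CONCLUSIONS

We have determined the limit set of Nash equilibrium costs of the discounted Gaussian signaling game with observed actions, over all measurable and mixed policies and in every dimension. The sender's incentives reduce to a Lyapunov inequality, and the efficient outcomes are noiseless linear filters given by a finite-dimensional convex program. In the scalar model, a difference between the dynamics of the state and the bias is exactly what allows the receiver to improve on observing the sender's ideal actions.

With unobserved actions, our results are partial. Theorem 1 gives an outer bound, and Theorem 5 constructs approximate equilibria for the scalar model. We do not know whether $P(\kappa)$ is the least limit cost of such equilibria when $a_x\ne a_\theta$. Nor do we characterize the exact equilibria of that game, which in finite models can be more restrictive than the approximate ones [10], [20].
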